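\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\N{\mathcal{N}}
\newcommand\dx{\mathrm{d}}
\newcommand\ee{\mathrm{e}}
\newcommand\dd{\mathsf{d}}
\newcommand\TV{\mathrm{TV}}
\newcommand\KL{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Conditional Generative Models Can Be Made Robust in High Dimensions:
From Average Loss to Worst-Case Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
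Conditional generative models for Bayesian inverse problems are trained on average over the observations, but they are used at a single observation, which may have been perturbed. The pointwise bound of Altekr\"uger, Hagemann and Steidl turns a loss $\varepsilon$ into an error $\varepsilon^{1/(n+1)}$ for $n$-dimensional data and requires a Lipschitz generator. For additive Gaussian noise, we construct a sampler that needs neither an exponentially small loss nor any regularity of the networks. It makes $O(\log n)$ calls to two arbitrary generators, trained in the usual way at a slightly larger and a slightly smaller noise level than the true one. Its error under adversarial perturbations is controlled by the two training losses and by the stability of the exact posterior. For stable problems, a loss that is inverse polynomial in $n$ protects against all perturbations whose Euclidean norm is at most the noise level. In contrast, a generator trained only at the true noise level needs a loss of roughly $\exp(-n^{1/3})$ before any black-box method with polynomially many calls can give such a guarantee. Our sampler is a randomized smoothing with negligible bias, and we prove that its amount of smoothing is optimal up to a universal constant.
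\end{abstract}

\section{Introduction}

Neural networks (NNs) are now a common way to quantify uncertainty in inverse problems. A conditional generator $G(y,\cdot)$ is fitted once to simulated pairs of unknowns and observations, and then returns approximate samples from the posterior $P_{X|Y=y}$ for any $y\in\R^n$, see, e.g., \citet{adler,ardizzone}. The training loss measures the error on average over $y\sim P_Y$. The user, however, has one observation, and it rarely follows the model exactly. Exact posteriors tolerate small perturbations of the data \citep{stuart,sprungk}. Learned ones need not: \citet{gloeckler} found barely visible perturbations that destroy the output of otherwise accurate models.

The first pointwise guarantee is due to \citet{ahs}. If the generator and the posterior are Lipschitz continuous in $y$, then an average Wasserstein loss $\varepsilon$ implies an error $C\varepsilon^{1/(n+1)}$ at a given observation, also after an attack. To halve this bound, the loss must shrink by the factor $2^{n+1}$, which is out of reach for images or time series. \citet{kelly} bound the error at one observation by moments of its distance to the training data, again under smoothness assumptions on the model. The defense of \citet{gloeckler} penalizes the Fisher information of the model and biases the posterior even with unlimited data. \citet{bharti} obtain robustness to outliers by passing to a generalized posterior.

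For classifiers, randomized smoothing gives certificates in any dimension by adding noise $\N(0,t^2I_n)$ to the input \citep{cohen,salman,gluch}, and \citet{yoon} apply it to probabilistic forecasts. Used directly, it ruins a posterior. For a standard Gaussian prior and standard Gaussian noise, it turns $\N(\frac y2,\frac12I_n)$ into $\N(\frac y2,(\frac12+\frac{t^2}4)I_n)$, and these measures are nearly singular once $t\gg n^{-1/4}$. Retraining on the noisier inputs moves the mean to $y/(2+t^2)$, with the same effect.

In this paper, we ask whether an ordinary training loss can guarantee the correct posterior at perturbed observations when $n$ is large. For additive Gaussian noise of variance $\sigma^2$, the answer depends on the noise levels used in training. Take any two generators with average total variation loss $\varepsilon$, one trained slightly above and one slightly below $\sigma^2$. We combine them into a sampler $Q^*$ that makes $k+1$ calls. Our main result, Theorem~\ref{thm:main}, implies that every attack with $\|\delta(y)\|\le B$ satisfies
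\begin{equation}\label{eq:intro}
\E_{y\sim P_Y}\big[\TV\big(P_{X|Y=y+\delta(y)},Q^*(y+\delta(y))\big)\big]
\le \varepsilon'\exp\Big(\frac{4B}{\sigma}\sqrt{\Lambda k\log(1/\varepsilon')}\Big)+2^{-k}(700M^2+\chi_B),
\end{equation}
where $\varepsilon'=(k+3)\varepsilon$ and $M=n+\lceil\log(1/\varepsilon)\rceil$. The numbers $\Lambda$ and $\chi_B$ measure the stability of the exact posterior and do not involve the networks. For instance, both are bounded independently of the dimension for log-concave priors and linear operators. Since $k$ of order $\log n$ makes the last term small, the dimension enters only through its logarithm. The theorem itself holds for every prior and every measurable forward operator, and it has a Wasserstein version.

Two lower bounds complete the picture. If the generator is trained at the true noise level only, then no black-box method with polynomially many calls withstands attacks of size $\sigma n^{-1/4}\log^{3/4}(1/\varepsilon)$, up to a factor of order $\sqrt{\log n}$ (Theorem~\ref{thm:onelevel}). Further, $Q^*$ is a randomized smoothing with $t$ of order $\sigma/\sqrt{\Lambda\log n}$, and in general no accurate sampler is a smoothing of larger order (Theorem~\ref{thm:optimal}). We are not aware of an earlier result that derives accuracy under attack from an average loss without a curse of dimensionality.

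Our sampler builds on the split Gibbs or proximal sampler \citep{vono,lee}, which has been combined with learned models by \citet{xuchi} and \citet{wwd}, among others. The noise inside such chains has also been exploited for privacy \citep{wfs} and for smoothing the individual steps \citep{guo}. The obstacle for us is that a chain out of equilibrium queries the network far from its training distribution. \citet{xgp} handle this for log-concave priors by annealing over polynomially many steps, and \citet{gu} show that $L^p$-accurate scores at a single noise level do not suffice for sampling. The new idea here is to draw half of the noise of the chain in advance and to \emph{condition the initial state on the average of the resulting noisy copies of $y$}. For $y\sim P_Y$ and exact generators, every query then has exactly the training distribution, from the first step on. To show that the chain forgets its initial state, we adapt the conservation of variance along stochastic localization \citep{cheneldan}, with exceptional events in the spirit of \citet{huang}.

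\paragraph{Outline of the paper.}
Section~\ref{sec:main} describes the sampler and proves the main theorem from four lemmata. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:models} relates our assumption on the loss to common generative models. Appendix~\ref{app:examples} estimates the stability constants in examples.

\section{Pointwise Robustness in High Dimensions}\label{sec:main}

Let $X\in\R^m$ have an arbitrary law $P_X$ and let $f\colon\R^m\to\R^n$ be measurable. For $s>0$ we set
\[
Y_s=f(X)+\sqrt s\,\Xi,\qquad
\pi^s_y(\dx x)\propto\exp\Big(-\frac{\|y-f(x)\|^2}{2s}\Big)P_X(\dx x),
\]
where $\Xi\sim\N(0,I_n)$ is independent of $X$. The actual observation is $Y=Y_{\sigma^2}$, with posterior $\pi_y=\pi_y^{\sigma^2}=P_{X|Y=y}$. Further sources of randomness, such as multiplicative noise, can be included in the unknown $X$.

We treat two distances at once. Either $\dd=\TV$ is the total variation distance, with values in $[0,1]$, and $\kappa=1$. Or $f$ is Lipschitz continuous, $\dd$ is the Wasserstein-1 distance for the metric $\min\{1,\|x-x'\|/D\}$ with some $D>0$, and $\kappa=\max\{1,D\Lip(f)/\sigma\}$. In both cases $\dd$ is jointly convex and $\dd\le\TV$. A generator is any measurable map $G(y,z)\in\R^m$ with a latent law $P_Z$. Its loss at noise level $s$ is
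\[
\mathcal L_s(G)=\E_{y\sim P_{Y_s}}\big[\dd\big(\pi_y^s,G(y,\cdot)_\#P_Z\big)\big].
\]

The stability of the inverse problem enters through
\begin{equation}\label{eq:Lambda}
\Lambda_p=\sup_{\sigma^2/2\le s\le2\sigma^2}\frac1{\sigma^2}\Big(\E\,\|\Cov(f(X)\,|\,Y_s)\|^p\Big)^{1/p},
\qquad
\chi(y,\delta)=\Big(\Var_{\pi_y}\frac{\dx\pi_{y+\delta}}{\dx\pi_y}\Big)^{1/2},
\end{equation}
where $p\ge1$ and matrices carry the operator norm. Up to scaling, the covariance is the Fisher information matrix of $y\mapsto\pi^s_y$. Thus $\Lambda_p$ measures the local Lipschitz constant of the posterior at typical observations. Both quantities are always finite, see Appendix~\ref{app:examples}.

Fix $\varepsilon\in(0,\frac14]$ and $M=n+\lceil\log(1/\varepsilon)\rceil$. Choose an integer $k$ and a number $\Lambda$ with
\begin{equation}\label{eq:parameters}
\alpha\coloneqq700M^22^{-k}\le1,\qquad \Lambda\ge\max\{1,\ee\Lambda_p\}\quad\text{for}\quad p=3k+\log(1/\varepsilon),
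\end{equation}
and put
\[
a=\frac1{4\Lambda},\qquad t^2=\frac{a\sigma^2}{2k}=\frac{\sigma^2}{8\Lambda k},\qquad
s_+=\sigma^2+t^2,\qquad s_-=\frac{\sigma^2}{1+a}.
\]
Our only assumption on the two generators $G_+$ and $G_-$ is
\begin{equation}\label{eq:loss}
\mathcal L_{s_+}(G_+)\le\varepsilon,\qquad \mathcal L_{s_-}(G_-)\le\varepsilon .
\end{equation}

\paragraph{The sampler.}
Let $g_j,g_j'\sim\N(0,I_n)$ and $Z_j\sim P_Z$ be independent. Given $y\in\R^n$:
\begin{enumerate}
\item Form the copies $\zeta_j=y+\sigma\sqrt{a/2}\,g_j$ for $j=1,\dots,k$, and their mean $\bar\zeta$.
\item Set $X_0=G_+(\bar\zeta,Z_0)$.
\item For $j=1,\dots,k$, set
\begin{equation}\label{eq:step}
H_j=\zeta_j+af(X_{j-1})+\sigma\sqrt{a/2}\,g_j',\qquad X_j=G_-\Big(\frac{H_j}{1+a},Z_j\Big).
\end{equation}
\end{enumerate}
The output is $X_k$, and $Q^*(y)$ denotes its law.

\medskip
Dividing $f$ and $y$ by $\sigma$, we assume $\sigma=1$ in the lemmata and proofs of this section. For $\lambda>0$ and $h\in\R^n$, write
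\[
\mu_{\lambda,h}(\dx x)=\pi^{1/\lambda}_{h/\lambda}(\dx x)\propto\exp\big(\langle h,f(x)\rangle-\tfrac\lambda2\|f(x)\|^2\big)P_X(\dx x).
\]
An \emph{exact step} is the step \eqref{eq:step} with $X_j$ drawn from $\mu_{1+a,H_j}$ instead of $G_-$. For fixed $\zeta=(\zeta_1,\dots,\zeta_k)$, let $P_\zeta$ be the Markov kernel that leads from $X_0$ to $X_k$ by exact steps. Let $\widehat K_\zeta$ be the law of the output of the sampler given $\zeta$, and let $K_\zeta=\pi^{s_+}_{\bar\zeta}P_\zeta$ be the same law for exact generators. With $\gamma_y=\N(y,\frac a2I_n)^{\otimes k}$, we have
\begin{equation}\label{eq:mixture}
Q^*(y)=\int\widehat K_\zeta\,\gamma_y(\dx\zeta).
\end{equation}

We compare the sampler with a \emph{reference experiment}, in which the chain starts at the true unknown. Let $X_0\sim P_X$, let $W$ be an independent Brownian motion in $\R^n$, and set
\[
S_\lambda=\lambda f(X_0)+W_\lambda,\qquad Y=S_1,\qquad \lambda_0=\frac1{1+t^2},\qquad
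\zeta_j=\frac{S_{\lambda_0}}{\lambda_0}+\sqrt{a/2}\,(g_j-\bar g),
\]
where $\bar g$ is the mean of the $g_j$. Then generate $(H_j,X_j)_{j=1}^k$ by exact steps with fresh randomness. By Bayes' formula, the law of $X_0$ given $(S_r)_{r\le\lambda}$ is $\mu_{\lambda,S_\lambda}$.

The first lemma shows that the reference chain is stationary given $Y$. It also shows that, given $\zeta$, its starting point has the law that Step 2 aims at.

\begin{lemma}[Distribution of the queries]\label{lem:reference}
\begin{enumerate}
\item[(i)] For every $y\in\R^n$, we have $\int\pi_yP_\zeta\,\gamma_y(\dx\zeta)=\pi_y$.
\item[(ii)] In the reference experiment, the law of $\zeta$ given $(X_0,Y)$ is $\gamma_Y$. Moreover, $\bar\zeta$ has the law of $Y_{s_+}$, and each $H_j$ has the law of $S_{1+a}$, i.e., of $(1+a)Y_{s_-}$.
\item[(iii)] For $\lambda\in[\lambda_0,1]$, the law of $X_0$ given $(S_r)_{r\le\lambda}$ and $\zeta$ is $\mu_{\lambda,S_\lambda}$. In particular, the law of $X_0$ given $\zeta$ is $\pi^{s_+}_{\bar\zeta}$.
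\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X_0\sim\pi_y$ and $\zeta\sim\gamma_y$ be independent, perform exact steps, and suppose that $X_{j-1}\sim\pi_y$. Since $\zeta_j$ is independent of $X_{j-1}$, the law of $H_j$ given $X_{j-1}$ is $\N(y+af(X_{j-1}),aI_n)$. Hence $(X_{j-1},H_j)$ is distributed like $(X_0,S_{1+a})$ given $S_1=y$. Under this law, the first component given the second has law $\mu_{1+a,H_j}$. Therefore $X_j\sim\pi_y$, and (i) follows by induction.

(ii) The Gaussian vector $\bar\zeta-Y=W_{\lambda_0}/\lambda_0-W_1$ is uncorrelated with $W_1$ and has covariance $t^2I_n=\frac a{2k}I_n$. So it is independent of $(X_0,Y)$ and distributed like $\sqrt{a/2}\,\bar g$. As $\bar g$ is independent of $(g_j-\bar g)_j$, the first claim follows. The claim on $\bar\zeta=S_{\lambda_0}/\lambda_0$ is clear. The claim on $H_j$ follows from the proof of (i) by integrating over $y\sim P_Y$.

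(iii) The vector $\zeta$ is a function of $S_{\lambda_0}$ and of the $g_j$, which are independent of $(X_0,W)$. This gives the first claim. For the second, take $\lambda=\lambda_0$ and use $S_{\lambda_0}=\lambda_0\bar\zeta$.
\end{proof}

As a consequence, the errors of the networks simply add up.

\begin{lemma}[Error of the generators]\label{lem:hybrid}
Under \eqref{eq:loss}, the reference experiment satisfies $\E[\dd(K_\zeta,\widehat K_\zeta)]\le(\kappa k+1)\varepsilon$.
\end{lemma}

\begin{proof}
For $j=0,\dots,k+1$, let $K^{(j)}_\zeta$ be the output law given $\zeta$ when $X_0,\dots,X_{j-1}$ are drawn from the exact posteriors and $X_j,\dots,X_k$ from the generators. Then $K^{(0)}_\zeta=\widehat K_\zeta$ and $K_\zeta^{(k+1)}=K_\zeta$. The procedures $j$ and $j+1$ differ only in the draw of $X_j$. Its input is $\bar\zeta$ for $j=0$ and $H_j/(1+a)$ otherwise. Let $e_j$ be the $\dd$-distance between the exact and the generated law at this input. By Lemma~\ref{lem:reference}(iii), the input has the same law given $\zeta$ as in the reference experiment. Hence $\E[e_j]\le\varepsilon$ by Lemma~\ref{lem:reference}(ii) and \eqref{eq:loss}.

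For $j=k$, convexity gives $\dd(K^{(k)}_\zeta,K^{(k+1)}_\zeta)\le\E[e_k|\zeta]$. For $j<k$, the rest of the procedure depends on $X_j$ only through $H_{j+1}$. The laws of $H_{j+1}$ for $X_j=x$ and $X_j=x'$ have total variation distance at most $\min\{1,\sqrt{a/\pi}\,\|f(x)-f(x')\|\}$. This is at most $\kappa$ times the ground metric of $\dd$, which for $\TV$ is the discrete metric. An optimal coupling of the two draws of $X_j$ thus yields $\TV(K^{(j)}_\zeta,K^{(j+1)}_\zeta)\le\kappa\,\E[e_j|\zeta]$. Summing over $j$ completes the proof.
\end{proof}

Next, we show that the chain forgets its starting point even when $\zeta$ is frozen. This is the purpose of the second half $g_j'$ of the noise.

\begin{lemma}[Decay of the variance]\label{lem:variance}
There is a measurable function $\beta\ge0$ such that, for all $\lambda>0$, $h$, $\zeta$ and all measurable $\varphi\colon\R^m\to[0,1]$,
\[
\Var_{\mu_{\lambda,h}}(P_\zeta\varphi)\le4^{-k-1}+\beta(\lambda,h,\zeta).
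\]
In the reference experiment, $\E[\beta(\lambda,S_\lambda,\zeta)]\le\frac12\ee^{-p}$ for every $\lambda\in[\lambda_0,1]$.
\end{lemma}

\begin{proof}
Let $b(\lambda,h)=(\|\Cov_{\mu_{\lambda,h}}(f)\|/\Lambda-1)_+$. From $(u-1)_+\le u^p$ and \eqref{eq:parameters} we get
\begin{equation}\label{eq:excess}
\E[b(\lambda,S_\lambda)]\le\ee^{-p}\qquad\text{for }\lambda\in[\tfrac12,2].
\end{equation}
A function $\varphi$ with values in $[0,1]$ has variance at most $\frac14$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\Cov_{\mu_{\lambda,h}}(\varphi,f)\|^2\le\|\Cov_{\mu_{\lambda,h}}(f)\|\Var_{\mu_{\lambda,h}}(\varphi)
\le\Lambda\big(\Var_{\mu_{\lambda,h}}(\varphi)+\tfrac14b(\lambda,h)\big).
\end{equation}

\emph{One step.} Fix $\lambda,h$ and $z\in\R^n$. Let $X\sim\mu_{\lambda,h}$ and $O_r=rf(X)+W'_r$ with an independent Brownian motion $W'$. Set $H=z+\frac12O_{2a}$. Given $X$, it has law $\N(z+af(X),\frac a2I_n)$, as in \eqref{eq:step} with $\zeta_j=z$. Define
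\[
\psi(h')=\int\varphi\,\dx\mu_{1+a,h'},\qquad
\tilde\varphi(x)=\int\psi\,\dx\N\big(z+af(x),\tfrac a2I_n\big),\qquad v=\Var_{\mu_{\lambda,h}}(\tilde\varphi).
\]
Thus $\tilde\varphi$ results from applying one exact step to $\varphi$. We split
\[
v=\Var\big(\E[\tilde\varphi(X)|O_{2a}]\big)+\E\big[\Var(\tilde\varphi(X)|O_{2a})\big].
\]
The law of $X$ given $(O_u)_{u\le r}$ is $\mu_r=\mu_{\lambda+r,h+O_r}$. By the filtering equation, see, e.g., \citet{elalaoui}, the process $\int\tilde\varphi\,\dx\mu_r$ is a martingale with differential $\langle\Cov_{\mu_r}(\tilde\varphi,f),\dx\widetilde W_r\rangle$ for a Brownian motion $\widetilde W$. The It\^o isometry, \eqref{eq:cs}, the bound $\E[\Var_{\mu_r}(\tilde\varphi)]\le v$ and $2a\Lambda=\frac12$ yield
\[
\Var\big(\E[\tilde\varphi(X)|O_{2a}]\big)=\int_0^{2a}\E\|\Cov_{\mu_r}(\tilde\varphi,f)\|^2\,\dx r\le\frac v2+\frac{\bar b(\lambda,h)}8,
\]
where $\bar b(\lambda,h)=\frac1{2a}\int_0^{2a}\E[b(\lambda+r,h+O_r)]\,\dx r$.

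For the second term, note that $\psi(H)$ is a function of $O_{2a}$, that $\tilde\varphi(X)=\E[\psi(H)|X]$, and that $\nabla\psi(h')=\Cov_{\mu_{1+a,h'}}(\varphi,f)$. The Gaussian Poincar\'e inequality and \eqref{eq:cs} give
\[
\E\big[\Var(\tilde\varphi(X)|O_{2a})\big]\le\E\big[(\tilde\varphi(X)-\psi(H))^2\big]\le\frac a2\,\E\|\nabla\psi(H)\|^2
\le\frac18\,\E\Big[\Var_{\mu_{1+a,H}}(\varphi)+\frac{b(1+a,H)}4\Big].
\]
Adding the two estimates and solving for $v$, we obtain
\begin{equation}\label{eq:onestep}
\Var_{\mu_{\lambda,h}}(\tilde\varphi)\le\tfrac14\E\big[\Var_{\mu_{1+a,H}}(\varphi)\big]+\tfrac14\bar b(\lambda,h)+\tfrac1{16}\E[b(1+a,H)].
\end{equation}

\emph{Iteration.} We apply \eqref{eq:onestep} with $z=\zeta_1,\dots,\zeta_k$ in turn and bound the last variance by $\frac14$. This proves the first claim with
\[
\beta(\lambda,h,\zeta)=\frac14\bar b(\lambda,h)+\frac14\sum_{j=1}^{k-1}4^{-j}\,\E[\bar b(1+a,H_j)]+\frac1{16}\sum_{j=1}^{k}4^{-(j-1)}\,\E[b(1+a,H_j)].
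\]
Here the expectations refer to exact steps with fixed $\zeta$, started from $\mu_{\lambda,h}$.

For $h=S_\lambda$, Lemma~\ref{lem:reference}(iii) identifies them with conditional expectations given $(S_\lambda,\zeta)$ in the reference experiment. There, each $H_j$ has the law of $S_{1+a}$. Further, $\E[\bar b(\lambda',S_{\lambda'})]$ is the average of $\E[b(\lambda'+r,S_{\lambda'+r})]$ over $r\in[0,2a]$. All parameters that occur lie in $[\lambda_0,1+3a]\subset[\frac12,2]$. Hence \eqref{eq:excess} gives $\E[\beta(\lambda,S_\lambda,\zeta)]\le\frac43(\frac14+\frac1{16})\ee^{-p}\le\frac12\ee^{-p}$.
\end{proof}

In high dimensions, the measures $\pi^{s_+}_{\bar\zeta}$ and $\pi_Y$ are usually almost singular, so small variances alone do not compare them. We connect them by a sequence of overlapping posteriors.

\begin{lemma}[Forgetting the initialization]\label{lem:forget}
Let $\mathcal G$ be the set of pairs $(y,\zeta)$ with
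\[
\TV(\pi_yP_\zeta,K_\zeta)\le\alpha\qquad\text{and}\qquad\beta(1,y,\zeta)\le4^{-k-1}.
\]
Then $\Prob((Y,\zeta)\notin\mathcal G)\le2\varepsilon$ in the reference experiment.
\end{lemma}

\begin{proof}
Let $N=200M^2$ and $\Delta=(1-\lambda_0)/N$. Since $t^2\le\frac18$, we have $\lambda_0\ge\frac89$ and $\Delta\le1/(1600M^2)$. For $i=0,\dots,N$, set
\[
\lambda_i=\lambda_0+i\Delta,\qquad\nu_i=\mu_{\lambda_i,S_{\lambda_i}},\qquad y_i=S_{\lambda_i}/\lambda_i,\qquad
A_i=\{x:\|f(x)-y_i\|\le5\sqrt M\}.
\]
Then $\nu_0P_\zeta=K_\zeta$ and $\nu_N=\pi_Y$. Consider the events
\begin{enumerate}
\item[(a)] $\beta(\lambda_i,S_{\lambda_i},\zeta)\le4^{-k-1}$ for all $i\le N$;
\item[(b)] $X_0\in A_i$, $\ \|W_{\lambda_{i+1}}-W_{\lambda_i}\|\le4\sqrt{\Delta M}$, $\ \nu_i(A_i)\ge\frac12$ and $\nu_{i+1}(A_i)\ge\frac12$ for all $i<N$.
\end{enumerate}
By Lemma~\ref{lem:variance}, Markov's inequality and \eqref{eq:parameters}, the event (a) fails with probability at most
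\[
2(N+1)4^k\ee^{-p}\le402M^22^{-k}\varepsilon\le\varepsilon .
\]
Since $M\ge n$, Gaussian concentration gives $\Prob(\|\Xi\|>4\sqrt M)\le\ee^{-9M/2}$. As $f(X_0)-y_i=-W_{\lambda_i}/\lambda_i$, this bounds the failure probability of each of the first two conditions in (b), for fixed $i$. The set $A_i$ is determined by $S_{\lambda_i}$, so both $\nu_i(A_i^c)$ and $\nu_{i+1}(A_i^c)$ have expectation $\Prob(X_0\notin A_i)$. By Markov's inequality and $M\ge3$, the event (b) fails with probability at most $6N\ee^{-9M/2}\le\ee^{-M}\le\varepsilon$.

Assume now that (a) and (b) hold. The density $\dx\nu_{i+1}/\dx\nu_i$ is proportional to $\exp(\ell_i)$, where
\[
\ell_i(x)=\big\langle\Delta\,(f(X_0)-y_i)+W_{\lambda_{i+1}}-W_{\lambda_i},\,f(x)-y_i\big\rangle-\tfrac\Delta2\|f(x)-y_i\|^2 .
\]
On $A_i$ we have $|\ell_i|\le37.5\,\Delta M+20M\sqrt\Delta\le0.51$. With $\omega_i=\nu_i(\cdot\,|A_i)$, this gives $\nu_{i+1}(\cdot\,|A_i)\ge\ee^{-1.02}\omega_i\ge\frac13\omega_i$. Hence $\omega_i\le6\nu$ for both $\nu\in\{\nu_i,\nu_{i+1}\}$. For $\varphi\colon\R^m\to[0,1]$, Jensen's inequality, Lemma~\ref{lem:variance} and (a) imply
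\[
\Big|\int P_\zeta\varphi\,\dx\omega_i-\int P_\zeta\varphi\,\dx\nu\Big|^2\le6\Var_\nu(P_\zeta\varphi)\le3\cdot4^{-k}.
\]
Thus $\TV(\nu_iP_\zeta,\nu_{i+1}P_\zeta)\le2\sqrt3\cdot2^{-k}$. The sum over $i$ is at most $400\sqrt3M^22^{-k}\le\alpha$. Together with (a) for $i=N$, this shows $(Y,\zeta)\in\mathcal G$.
\end{proof}

We come to the main theorem. Let $\Phi$ be the standard normal distribution function and
\[
\Psi(u,r)=\Phi(\Phi^{-1}(u)+r),\qquad u\in[0,1],\ r\ge0 .
\]
We call a sampler $Q$ a \emph{$t$-smoothing} if $Q(y)=\int K(v,\cdot)\,\N(y,t^2I_n)(\dx v)$ for some Markov kernel $K$.

\begin{theorem}\label{thm:main}
Let $P_X$ be any prior and $f$ any measurable forward operator. Choose $k$ and $\Lambda$ according to \eqref{eq:parameters}, let $G_+$ and $G_-$ fulfill \eqref{eq:loss}, and set $\varepsilon'=(\kappa k+3)\varepsilon$.
\begin{enumerate}
\item[(i)] The sampler $Q^*$ is a $t$-smoothing with $t=\sigma/\sqrt{8\Lambda k}$. In particular, for all $y_1,y_2\in\R^n$,
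\[
\TV(Q^*(y_1),Q^*(y_2))\le\frac{\|y_1-y_2\|}{\sqrt{2\pi}\,t},\qquad
\KL(Q^*(y_1),Q^*(y_2))\le\frac{\|y_1-y_2\|^2}{2t^2}.
\]
\item[(ii)] There is a function $\mathcal E\colon\R^n\to[0,1]$ with $\E[\mathcal E(Y)]\le\varepsilon'$ such that, for all $y,\delta\in\R^n$,
\begin{equation}\label{eq:main}
\dd\big(\pi_{y+\delta},Q^*(y+\delta)\big)\le\Psi\Big(\mathcal E(y),\frac{\|\delta\|}t\Big)+\alpha+2^{-k}\chi(y,\delta).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Under $\gamma_y$, the mean $\bar\zeta\sim\N(y,t^2I_n)$ is independent of the residuals $(\zeta_j-\bar\zeta)_j$, whose law does not depend on $y$. Integrating out the residuals in \eqref{eq:mixture} gives the kernel $K$. The two estimates hold for the Gaussians $\N(y_i,t^2I_n)$, and a kernel increases neither $\TV$ nor $\KL$.

(ii) Let $F(y,\zeta)=\dd(K_\zeta,\widehat K_\zeta)$ on $\mathcal G$ and $F(y,\zeta)=1$ elsewhere, and set $\mathcal E(y)=\int F(y,\zeta)\,\gamma_y(\dx\zeta)$. Lemmata~\ref{lem:reference}(ii), \ref{lem:hybrid} and \ref{lem:forget} show that $\E[\mathcal E(Y)]\le\varepsilon'$.

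Fix $y$ and $\delta$. For $(y,\zeta)\in\mathcal G$ and $\varphi\colon\R^m\to[0,1]$, Lemma~\ref{lem:variance} gives
\[
\Big|\int P_\zeta\varphi\,\dx(\pi_{y+\delta}-\pi_y)\Big|
=\Big|\Cov_{\pi_y}\Big(\frac{\dx\pi_{y+\delta}}{\dx\pi_y},P_\zeta\varphi\Big)\Big|\le2^{-k}\chi(y,\delta).
\]
The triangle inequality along $\pi_{y+\delta}P_\zeta$, $\pi_yP_\zeta$, $K_\zeta$, $\widehat K_\zeta$ now yields
\[
\dd(\pi_{y+\delta}P_\zeta,\widehat K_\zeta)\le2^{-k}\chi(y,\delta)+\alpha+F(y,\zeta).
\]
Outside $\mathcal G$ this is trivially true. We integrate it against $\gamma_{y+\delta}$. By Lemma~\ref{lem:reference}(i), \eqref{eq:mixture} and convexity,
\[
\dd\big(\pi_{y+\delta},Q^*(y+\delta)\big)\le2^{-k}\chi(y,\delta)+\alpha+\int F(y,\zeta)\,\gamma_{y+\delta}(\dx\zeta).
\]
The means of the Gaussians $\gamma_y$ and $\gamma_{y+\delta}$ are $\sqrt k\,\|\delta\|/\sqrt{a/2}=\|\delta\|/t$ standard deviations apart. By the Neyman--Pearson lemma, used as in \citet{cohen}, the indicator of a half-space has the largest $\gamma_{y+\delta}$-integral among all $[0,1]$-valued functions with $\gamma_y$-integral $\mathcal E(y)$. So the last integral is at most $\Psi(\mathcal E(y),\|\delta\|/t)$.
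\end{proof}

An \emph{attack of size $B$} is a measurable map $\delta\colon\R^n\to\R^n$ with $\|\delta(y)\|\le B$. It may depend on the prior, the networks and the sampler. Taking suprema over all such attacks, we define
\[
\mathcal A_B(Q)=\sup_\delta\E\big[\dd\big(\pi_{Y+\delta(Y)},Q(Y+\delta(Y))\big)\big],\qquad
\chi_B=\sup_\delta\E[\chi(Y,\delta(Y))].
\]
The first bound below is \eqref{eq:intro}. The second compares the output with the posterior of the clean observation, as \citet{ahs} do, and does not involve $\chi_B$.

\begin{corollary}\label{cor:attack}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon'\le1$. Then
\[
\mathcal A_B(Q^*)\le\varepsilon'\exp\Big(\frac{4B}\sigma\sqrt{\Lambda k\log(1/\varepsilon')}\Big)+\alpha+2^{-k}\chi_B .
\]
The first term is at most $\sqrt{\varepsilon'}$ if $B\le\frac\sigma8\sqrt{\log(1/\varepsilon')/(\Lambda k)}$. Moreover, every attack of size $B$ satisfies
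\[
\E\big[\dd\big(\pi_Y,Q^*(Y+\delta(Y))\big)\big]\le\varepsilon'+\alpha+\frac B\sigma\sqrt{\frac{4\Lambda k}\pi}.
\]
\end{corollary}

\begin{proof}
The function $\Psi$ increases in both arguments. It is concave in $u$, since $\partial_u\Psi=\exp(-r\Phi^{-1}(u)-r^2/2)$ decreases. By Jensen's inequality, the first term in \eqref{eq:main} has expectation at most $\Psi(\varepsilon',B/t)$. Now $\Psi(u,r)$ is the $\N(r,1)$-mass of a half-line with $\N(0,1)$-mass $u$. So H\"older's inequality gives $\Psi(u,r)\le u^{1-1/q}\ee^{(q-1)r^2/2}$ for $q\ge1$. The choice $q=\sqrt{2\log(1/u)}/r$ leads to
\begin{equation}\label{eq:psi}
\Psi(u,r)\le u\exp\big(r\sqrt{2\log(1/u)}\big).
\end{equation}
If this $q$ is less than one, the right-hand side is at least one, so \eqref{eq:psi} always holds. This proves the first two claims. The last one follows from \eqref{eq:main} with $\delta=0$ and Theorem~\ref{thm:main}(i).
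\end{proof}

\begin{remark}\label{rem:logconcave}
Let $P_X$ be log-concave, $f$ linear and $\dd=\TV$. By Lemma~\ref{lem:examples}, we can take $\Lambda=2\ee$, and $\chi_B\le\exp(B^2/\sigma^2)$. With $k=\lceil4\log_2n\rceil$, there is a universal constant $C$ such that the loss $\varepsilon=n^{-C}$ gives $\mathcal A_\sigma(Q^*)\le1/n$ for all large $n$. For attacks of size $\sigma/\sqrt{\log n}$, already the loss $\varepsilon=(\log n)^{-2}$ gives $\mathcal A_B(Q^*)\to0$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers a prescribed observation $\tilde y$. As in \citet{ahs}, the ball $B_t(\tilde y)$ contains a point $y$ with $\mathcal E(y)\le\varepsilon'/P_Y(B_t(\tilde y))$, and we can apply \eqref{eq:main} with $\delta=\tilde y-y$. Fix the inverse problem, let $\varepsilon\to0$, and take the least $k$ with $\alpha\le\varepsilon$. By Lemma~\ref{lem:examples}(i), we can choose $\Lambda$ so that $t$ has order $1/\log(1/\varepsilon)$. Since $\chi$ is continuous and $P_Y$ has a positive continuous density, the error at $\tilde y$ is at most $\varepsilon^{1-o(1)}$. Here the $o(1)$ depends on $\tilde y$ and on the problem, including $n$.
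\end{remark}

\section{Limits of Robustness}\label{sec:lower}

Throughout this section, $m=n$, $f$ is the identity, $\sigma=1$ and $\dd=\TV$.

\subsection{Training at the True Noise Level}

One might hope to repair a generator that was trained in the standard way. A \emph{black-box sampler with $q$ calls} is a randomized algorithm that receives an observation, adaptively chooses at most $q$ points $v\in\R^n$, learns the whole map $G(v,\cdot)$ for each of them, and returns a point. Like the sampler of Section~\ref{sec:main}, it has no other access to the prior. We write $Q^G(y)$ for its output law. The proof below compares it with a run on an uninformative oracle, a standard device for query lower bounds, see, e.g., \citet{xunprice}.

\begin{theorem}\label{thm:onelevel}
Let $0<B\le1$, $0<\varepsilon\le\frac14$ and $L=\lceil\log(2/\varepsilon)\rceil\le n/100$. For every black-box sampler with $q$ calls, there are a prior $\N(\theta,I_n)$ and a generator $G$ with $\mathcal L_1(G)\le\varepsilon$ such that
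\[
\mathcal A_B(Q^G)\ge1-\varepsilon-4\ee^{-n/64}-6Lq\exp\Big(-\frac{B^2\sqrt n}{768L^{3/2}}\Big).
\]
\end{theorem}

For $B=1$ and $q$ polynomial in $n$, a nontrivial guarantee thus requires $\log(1/\varepsilon)\ge c\,n^{1/3}/\log^{2/3}n$. For the same priors and two noise levels, $\log(1/\varepsilon)=C\log n$ suffices by Remark~\ref{rem:logconcave}.

\begin{proof}
We use two standard estimates. With probability at least $1-\ee^{-L}$ each, $\|\Xi\|^2\le n+2\sqrt{nL}+2L$ and $\|\Xi\|^2\ge n-2\sqrt{nL}$ \citep{laurent}. If $\vartheta$ is uniform on the unit sphere, then $\Prob(\vartheta_1\ge r)\le\ee^{-nr^2/2}$ for $r\ge0$ \citep{ball}.

\emph{The generator.} For the prior $\N(\theta,I_n)$, we have $Y-\theta\sim\N(0,2I_n)$ and $\pi_y=\N(\frac{y+\theta}2,\frac12I_n)$. Set $u=8\sqrt{nL}\le0.8n$ and $\tau=2B/\sqrt{3L}$. For an orthonormal system $E=(e_1,\dots,e_{3L})$, let
\[
\Gamma=\big\{v:\ \|v\|^2\le2n+u,\ \ \operatorname{dist}(\langle v,e_i\rangle,\tau\mathbb Z)>\tau/4\text{ for some }i\big\}.
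\]
With $P_Z=\N(0,I_n)$, put $G(v,z)=\frac{v+\theta}2+\frac z{\sqrt2}$ if $v-\theta\in\Gamma$, and $G(v,z)=z$ otherwise. Under $\N(0,2)$, each interval $j\tau+[-\frac\tau4,\frac\tau4]$ with $j\ne0$ has at most the mass of the neighboring gap on the side of the origin. The interval with $j=0$ has mass at most $\frac13$. So all intervals together have mass at most $\frac23$, and
\[
\mathcal L_1(G)\le\Prob(Y-\theta\notin\Gamma)\le\ee^{-L}+(2/3)^{3L}\le\varepsilon .
\]

\emph{The attack.} Let $V$ arise from $Y-\theta$ by rounding its coordinates along $e_1,\dots,e_{3L}$ to $\tau\mathbb Z$, and let $\tilde y=\theta+V$. Then $\|\tilde y-Y\|\le\frac\tau2\sqrt{3L}=B$. With probability at least $1-\varepsilon$, we have $2n-\frac u2\le\|Y-\theta\|^2\le2n+u$. Since $B\le1$, this implies the event
\[
\Omega=\{2n-u\le\|V\|^2\le4n\}.
\]

\emph{The calls.} Draw $\theta\sim\N(0,T^2I_n)$ and, independently, a uniformly random system $E$. The pair $(V,E)$ is independent of $\theta$, and its law is rotation invariant. Up to a total variation error that vanishes as $T\to\infty$, it is also independent of $\tilde y=\theta+V$. Run the sampler on $\tilde y$ with the uninformative generator $(v,z)\mapsto z$. Its calls and its output are then independent of $(V,E)$, up to the same error. The run with $G$ is identical as long as no call $\tilde y+w$ satisfies $V+w\in\Gamma$.

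Fix $w$. If $\|w\|^2\ge4u$, then $\Omega$ and $V+w\in\Gamma$ imply $2\langle w,V\rangle\le2u-\|w\|^2\le-\frac12\|w\|^2$. The cosine of the angle between $w$ and $V$ is then at most $-\frac14\sqrt{u/n}$, which has probability at most $\ee^{-u/32}$. If $\|w\|^2<4u$, then $V+w\in\Gamma$ requires $|\langle w,e_i\rangle|>\tau/4$ for some $i$. This has probability at most
\[
\eta\coloneqq6L\exp\Big(-\frac{n\tau^2}{128u}\Big)=6L\exp\Big(-\frac{B^2\sqrt n}{768L^{3/2}}\Big).
\]
As $\ee^{-u/32}\le\eta$, the probability that $\Omega$ holds and the two runs differ is at most $q\eta+o(1)$.

\emph{The output.} Consider the cone $\mathcal C=\{x:\langle x-\tilde y,V\rangle<-\frac14\|x-\tilde y\|\|V\|\}$. The output of the uninformative run lies in $\mathcal C$ with probability at most $\ee^{-n/32}+o(1)$. A sample from $\pi_{\tilde y}$ has the form $\tilde y-\frac V2+\xi$ with $\xi\sim\N(0,\frac12I_n)$. It lies in $\mathcal C$ if $\|\xi\|\le\|V\|$ and $\langle\xi,V\rangle<\frac18\|V\|^2$. On $\Omega$ we have $\|V\|^2\ge1.2n$, so that $\pi_{\tilde y}(\mathcal C)\ge1-2\ee^{-n/64}$. Altogether, for large $T$,
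\[
\E\big[\TV(\pi_{\tilde y},Q^G(\tilde y))\big]\ge\E\big[1_\Omega\big(\pi_{\tilde y}(\mathcal C)-Q^G(\tilde y)(\mathcal C)\big)\big]\ge1-\varepsilon-4\ee^{-n/64}-q\eta .
\]
Some fixed pair $(\theta,E)$ attains at least this average.
\end{proof}

\subsection{The Optimal Amount of Smoothing}

For the uniform prior on $\{-R,R\}^n$ with $R\ge1$, we have $\Lambda_p\le R^2$ for all $p$. Applied with exact generators, Theorem~\ref{thm:main} gives a $t$-smoothing with $t^2\ge c/(R^2\log n)$ whose average error tends to zero, where $c>0$ is universal. Both the logarithm and the dependence on $R$ are sharp, even with full knowledge of the prior.

\begin{theorem}\label{thm:optimal}
Fix $R\ge1$ and let $P_X$ be uniform on $\{-R,R\}^n$. If $Q_n$ is a $t_n$-smoothing with $t_n^2\ge80/(R^2\log n)$, then $\E[\TV(\pi_Y,Q_n(Y))]\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Surplus noise can be moved into the kernel, so we assume $t^2=t_n^2=80/(R^2\log n)\le1$. Let $Y'=Y+tg$ with $g\sim\N(0,I_n)$ be the input of the kernel, and let $\widehat X$ be its output. The expectation in the theorem equals the total variation distance between the laws of $(X,Y)$ and $(\widehat X,Y)$. We separate these laws by the statistic
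\[
T(x,y)=\frac1n\sum_{i=1}^n\operatorname{sign}(x_i)\,w(y_i),\qquad
w(r)=\ee^{R^2/2}\,\frac{\sin(\omega r)}{\cosh(Rr)},\qquad\omega=\frac{R\log n}{2\pi}.
\]
Constants in $O(\cdot)$ may depend on $R$. Let $\phi_s$ be the density of $\N(0,s)$. Each coordinate $Y_i$ has the density $\phi_1(r)\ee^{-R^2/2}\cosh(Rr)$, whose product with $w(r)$ is $\phi_1(r)\sin(\omega r)$.

Since $\E[\operatorname{sign}(X_i)|Y_i]=\tanh(RY_i)$, the variable $T(X,Y)$ has mean
\[
\operatorname{Im}\int_\R\phi_1(r)\,\ee^{\mathrm i\omega r}\tanh(Rr)\,\dx r .
\]
We move the contour to $\R+\mathrm i\pi/R$, where $|\tanh(Rr)|\le1$. This crosses a single pole, at $\mathrm i\pi/(2R)$, where $\tanh(Rr)$ has residue $1/R$. So the mean equals
\[
\frac{\sqrt{2\pi}}R\,\ee^{\pi^2/(8R^2)}\ee^{-\pi\omega/(2R)}+O(\ee^{-\pi\omega/R})=c_Rn^{-1/4}+O(n^{-1/2}),\qquad c_R>0 .
\]
The variance of $T(X,Y)$ is $O(1/n)$, because the summands are independent and bounded.

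Given $(Y',\widehat X)$, the coordinates $Y_i$ are independent, and the law of $Y_i$ depends only on $Y_i'$. So $T(\widehat X,Y)$ has conditional variance $O(1/n)$. The modulus of its conditional mean is at most $\frac1n\sum_i|\E[w(Y_i)|Y_i']|$, whose expectation is
\[
\|(\phi_1\sin(\omega\,\cdot))*\phi_{t^2}\|_{L^1}\le\|(\phi_1\ee^{\mathrm i\omega\,\cdot})*\phi_{t^2}\|_{L^1}
=\exp\Big(-\frac{\omega^2t^2}{2(1+t^2)}\Big)\le n^{-5/\pi^2}\le n^{-1/2}.
\]
Hence $\E|T(\widehat X,Y)|=O(n^{-1/2})$. The probability of the event $\{T>\frac12c_Rn^{-1/4}\}$ therefore tends to one for $(X,Y)$ and to zero for $(\widehat X,Y)$.
\end{proof}

\section{Conditional Generative Models}\label{sec:models}

Assumption \eqref{eq:loss} calls for no new architecture or objective. Only the variance of the simulated noise changes, and a single network that takes this variance as an input can serve as both $G_+$ and $G_-$. We now explain how the usual objectives control $\mathcal L_s$.

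\subsection{Conditional Normalizing Flows and Variational Autoencoders}

Suppose that $X$ has a finite conditional differential entropy given $Y_s$. The maximum likelihood loss of a conditional normalizing flow exceeds this entropy by
\[
\varepsilon_{\KL}=\E_{y\sim P_{Y_s}}\big[\KL(\pi^s_y,G(y,\cdot)_\#P_Z)\big].
\]
For a conditional variational autoencoder, the corresponding excess of the negative evidence lower bound is at least $\varepsilon_{\KL}$. By the inequalities of Pinsker and Jensen, $\mathcal L_s(G)\le\sqrt{\varepsilon_{\KL}/2}$ for $\dd=\TV$. No compact support is needed. For our sampler, this provides the direct dependence on the KL training error that is asked for in the conclusion of \citet{ahs}.

\subsection{Conditional Wasserstein GANs}

With an optimal discriminator, these models minimize $\varepsilon_W=\E_{y\sim P_{Y_s}}[W_1(\pi^s_y,G(y,\cdot)_\#P_Z)]$. For Lipschitz $f$ and the Wasserstein choice of $\dd$, we get $\mathcal L_s(G)\le\varepsilon_W/D$ for every $D>0$. If the prior and the generators live on a set of diameter $D$, then $W_1=D\,\dd$, and Theorem~\ref{thm:main} becomes a statement about $W_1$.

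\subsection{Conditional Diffusion Models}

Here $G(y,\cdot)$ is the entire discretized reverse process, and the latent variable collects its noise. Convergence results such as those of \citet{chen} bound the total variation error by a multiple of the $L^2$ score error, plus initialization and discretization terms. If their hypotheses hold uniformly for the posteriors, then averaging over $y$ bounds $\mathcal L_s(G)$ by a multiple of the square root of the conditional score matching loss, plus the same terms. The score network may depend on $y$ in an arbitrarily irregular way.

\section{Conclusion}

For stable inverse problems with Gaussian noise, accuracy on average can be converted into accuracy under worst-case perturbations, at a cost that is logarithmic in the dimension. The conversion treats the networks as black boxes and needs them to be trained at two noise levels around the true one. With the true level alone, it is impossible with polynomial loss and polynomially many calls.

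Our guarantee concerns the combined sampler and not a single call of a network. It requires $k$ evaluations of the forward operator and an upper bound on $\Lambda_p$, and it takes a small training loss as given. The constants are far from optimized, and we have not tested the method numerically. Theorem~\ref{thm:optimal} shows that the factor $\log n$ is necessary among smoothings, but it says nothing about other samplers. It also remains open whether a similar construction exists for noise without an additive Gaussian component, such as pure Poisson noise.

\appendix
\section{Examples for the Stability Constants}\label{app:examples}

We bound the quantities in \eqref{eq:Lambda} in several situations. The last one shows why we use moments instead of a supremum over $y$. Halfway between two distant modes, the posterior is very sensitive to the observation, but such observations are rare.

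\begin{lemma}\label{lem:examples}
Let $p\ge1$.
\begin{enumerate}
\item[(i)] For every prior and every $f$, we have $\Lambda_p\le2(n+2p)$, and $\chi$ is finite and continuous.
\item[(ii)] If $\|\Cov_{\pi^s_y}(f)\|\le cs$ for all $y$ and all $s\in[\sigma^2/2,2\sigma^2]$, then $\Lambda_p\le2c$ and $\chi(y,\delta)^2\le\exp(c\|\delta\|^2/\sigma^2)$. This holds with $c=1$ if the law of $f(X)$ is log-concave. It holds with $c=C\Lip(f)$ if $W_1(\pi^s_{y_1},\pi^s_{y_2})\le C\|y_1-y_2\|$ for all $y_1,y_2$ and these $s$.
\item[(iii)] If $f(X)\sim\sum_{j=1}^Jw_j\N(u_j,\Sigma)$ with arbitrary weights, means and $\Sigma$, then $\Lambda_p\le2+8(p+\log J)$ and $\chi_B^2\le J\exp(9B^2/\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $A(\delta)=\log\int\exp(\langle\delta,f\rangle/\sigma^2)\,\dx\pi_y$ is finite and smooth in $(y,\delta)$, and
\begin{equation}\label{eq:laplace}
1+\chi(y,\delta)^2=\exp\big(A(2\delta)-2A(\delta)\big),\qquad\nabla^2A(\delta)=\sigma^{-4}\Cov_{\pi_{y+\delta}}(f).
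\end{equation}

(i) The claim on $\chi$ follows from \eqref{eq:laplace}. Further, $\|\Cov(f(X)|Y_s)\|\le\E[\|f(X)-Y_s\|^2|Y_s]$, and the $L^p$ norm of $\|\Xi\|^2$ is at most $n+2p$.

(ii) The first bound is immediate. The second follows from \eqref{eq:laplace}, since $A(0)=0$ and the exponent is a second difference of $A$. The log-concave case is the Brascamp--Lieb inequality. In the Lipschitz case, use that $\Cov_{\pi^s_y}(f)/s$ is the Jacobian of $y\mapsto\int f\,\dx\pi_y^s$.

(iii) Let $I$ be the index of the mixture component and $\tilde u_j=(\Sigma+sI_n)^{-1/2}u_j$. Given $Y_s=y$, the vector $f(X)$ is the sum of a function of $y$, of $s(\Sigma+sI_n)^{-1/2}\tilde u_I$, and of an independent centered Gaussian with covariance at most $sI_n$. The matrix in front of $\tilde u_I$ has norm at most $\sqrt s$. Let $I'$ be a conditionally independent copy of $I$ given $Y_s$, and $\rho=\|\tilde u_I-\tilde u_{I'}\|$. Then
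\[
\|\Cov(f(X)|Y_s)\|\le s+\tfrac s2\,\E[\rho^2|Y_s].
\]
For $s=\sigma^2$ and $\|\delta\|\le B$, formula \eqref{eq:laplace} and Jensen's inequality give
\[
1+\chi(Y,\delta)^2\le\ee^{B^2/\sigma^2}\,\E[\ee^{2B\rho/\sigma}|Y].
\]
If $q_j$ is the density of $\N(u_j,\Sigma+sI_n)$, then
\[
\Prob(I=j,I'=l)=\int\frac{w_jq_j\,w_lq_l}{\sum_iw_iq_i}\le\sqrt{w_jw_l}\int\sqrt{q_jq_l}=\sqrt{w_jw_l}\;\ee^{-\|\tilde u_j-\tilde u_l\|^2/8}.
\]
Hence $\E[g(\rho)]\le J\sup_{r\ge0}g(r)\ee^{-r^2/8}$ for every $g\ge0$. The choice $g(r)=r^{2p'}$ with $p'=p+\log J$ shows that the $L^{p'}$ norm of $\rho^2$ is at most $8p'$. The choice $g(r)=\ee^{2Br/\sigma}$ gives $\E[\ee^{2B\rho/\sigma}]\le J\ee^{8B^2/\sigma^2}$. Both claims follow.
\end{proof}

\end{document}
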